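\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{trace}
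\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Eproof}{\hfill$\square$}

\begin{document}

\title[Gauss-Newton up to the interpolation threshold]{The Gauss-Newton method solves random low-rank matrix equations up to the interpolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
In this paper, we study the Gauss-Newton (GN) method for fitting an $m\times n$ matrix $UV^{\top}$ of low rank $r$ to $l$ random linear measurements.
An exact fit is generically impossible when $l>r(m+n)$.
We prove that for $l\leq(1-\eps)r(m+n)$, with any fixed $\eps>0$, the damped GN method from a random initial point converges to an exact fit with high probability.
It needs $O_{\eps}(r\log(2r))$ damped steps, whatever $m$ and $n$ are, after which full steps converge quadratically.
It uses no spectral initialization, regularization, or search for negative curvature.
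The measurement entries need only be independent, centered, and subgaussian with bounded densities.
Near the threshold, the iterates move too far for the usual comparison with the initial Jacobian.
We show instead that GN nearly preserves volume along the level sets of the measurement map, and therefore misses the set where the Jacobian degenerates.
Next, we give a matrix-free variant, and a guarantee that holds for all data simultaneously.
Finally, we prove the same results for $UU^{\top}$, with threshold $nr$.\par}

\section{Introduction}\label{sec:intro}

\paragraph{\textbf{Problem statement:}}
The subject of this paper is the factored low-rank problem
\begin{equation}\label{eq:prob}
\min_{U,V}\Big\{\Phi(U,V):=\phi\big(\Ac(UV^{\top})-B\big)\ :\ U\in\R^{m\times r},\ V\in\R^{n\times r}\Big\},
\end{equation}
where $\Ac(Y):=(\iprods{A_i,Y})_{i=1}^l$, $B\in\R^l$, and $r\ll n\leq m$.
The convex loss $\phi$ has a unique minimizer $y_{\star}$ and may be nonsmooth.
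We consider the underdetermined regime $l<r(m+n)$.
With $b:=B+y_{\star}$, any solution of the bilinear system
\begin{equation}\label{eq:system}
\Ac(UV^{\top})=b
\end{equation}
is a global minimizer of \eqref{eq:prob}.
Matrices of rank at most $r$ form a variety of dimension $r(m+n-r)$.
If $l$ exceeds this number, then \eqref{eq:system} has no solution for almost every $b$.
We call $l\approx r(m+n)$ the \emph{interpolation threshold}, and we ask how close to it the Gauss-Newton (GN) method keeps working.

\vspace{0.5ex}
\paragraph{\textbf{Related work:}}
Tran-Dinh \cite{TranDinh} developed GN schemes for \eqref{eq:prob} based on a quadratic surrogate of $\phi(\Ac(\cdot)-B)$.
His global theorem shows that limit points are stationary, provided that the iterates stay bounded and the singular values of both factors stay away from zero.
In \cite[Subsection 6.2]{TranDinh}, he states without proof that a zero-residual solution exists whenever $l<r(m+n)$, and he observes linear convergence from random initial points at $l=0.5r(m+n)$.

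Most later guarantees concern the recovery of a planted matrix from enough measurements to identify it.
They include convergence results for GN near the planted matrix \cite{WuCai,Zilber} and the absence of spurious local minima under isometry conditions \cite{Bhojanapalli,McRae}.
In our regime, $\Ac$ is not even injective on matrices of rank $r$.
The Burer-Monteiro theory for generic data \cite{Boumal,Cifuentes} needs no isometry, but it only covers $l=O(r^2)$.

For $l$ of order $r(m+n)$, three approaches are available.
First, one can fix $V$ and solve a linear system for $U$.
This stops at $l=rm$, which is half of the threshold for square matrices, and it does not apply to $UU^{\top}$.
Second, one can show that the Jacobian barely changes along the iterates \cite{Chizat}.
In this way, Oymak and Soltanolkotabi \cite{Oymak} proved that gradient descent fits $UU^{\top}$ to $l\leq cnr$ Gaussian measurements, for a small constant $c$.

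The third approach, due to Montanari and Subag \cite{MS23,MS24}, is the closest to this paper.
They study rotationally invariant Gaussian equations on the sphere in $\R^n$, and design a Hessian descent algorithm that follows directions of negative curvature.
In \cite{MS23}, it reaches any fixed accuracy below an explicit threshold.
In \cite{MS24}, it solves $n-O(\sqrt{n\log n})$ homogeneous equations of bounded degree in $O(n^{3/2})$ iterations.
For degree two, this is the symmetric Gaussian case of \eqref{eq:system} with $r=1$ and $b=0$.
Their analysis of gradient descent \cite[Appendix D]{MS23} is of the second type.
We know of no earlier result showing that GN reaches the threshold, even for $r=1$.

\vspace{0.5ex}
\paragraph{\textbf{Motivation:}}
Take $r=1$, Gaussian measurements, and $l=(1-\eps)(m+n)$.
In natural units, the smallest singular value of the initial Jacobian is of order $\eps$, whereas the iterates must move a distance of order one.
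Perturbation bounds then say nothing about the Jacobians along the path.
These Jacobians also depend on $\Ac$ through all the previous iterates, so random matrix estimates do not apply to them directly.

We therefore follow sets of initial points.
In the small-step limit, GN maps level sets of $(U,V)\mapsto\Ac(UV^{\top})$ to level sets, and it moves orthogonally to them.
The rate at which their volume changes is thus given by their mean curvature, which is small for a random $\Ac$.
The ill-conditioned points occupy an exponentially smaller volume than the initial points do.
Hence only an exponentially small fraction of the initial points can reach them.

Some of the ingredients are classical.
Global Newton paths go back at least to \cite{Smale}, and the avoidance of small sets by measure-preserving flows is studied in \cite{Aizenman}.
Randomized homotopies for complex polynomial systems control conditioning through the distribution of the tracked zero \cite{Beltran}.
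Expected volumes of ill-conditioned solutions appear in \cite[Section 4]{MS24}.

\vspace{0.5ex}
\paragraph{\textbf{Contribution:}}
We obtain the following results.
\begin{itemize}
\item[(a)] Let $l\leq(1-\eps)r(m+n)$ and $r\log(2r)\leq c_{\eps}n$.
With high probability, damped GN from a Gaussian initial point reaches a region of quadratic convergence to a global minimizer within $e^{O(1/\eps)}r\log(2r)$ iterations (Theorem~\ref{th:main}).
Boundedness of the iterates and nondegeneracy of the Jacobian are conclusions of the theorem.
The distribution of $\Ac$ need not be Gaussian.
\item[(b)] If $r\log(2r)=o(n)$, then the threshold for GN is asymptotically the same as the threshold for the existence of a solution (Corollary~\ref{co:sharp}).
\item[(c)] A matrix-free variant reaches accuracy $\eta$ with $O_{\eps,r}(\log(2/\eta))$ evaluations of $\Ac$ and $\Ac^{*}$ (Theorem~\ref{th:free}).
From a sufficiently large initial point, GN succeeds for all $b\in\R^l$ simultaneously (Theorem~\ref{th:all}).
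This proves the existence statement of \cite{TranDinh} for our random operators, up to the factor $1-\eps$.
\item[(d)] All of this holds for $\Ac(UU^{\top})=b$, with threshold $nr$ (Theorem~\ref{th:sym}).
\end{itemize}
We analyze the classical minimum-norm GN direction \cite{BenIsrael,BurkeFerris}, which keeps $\Ac$ in the linearized subproblem.
Our theorems do not cover the cheaper surrogate direction of \cite{TranDinh}.

\vspace{0.5ex}
\paragraph{\textbf{Paper outline:}}
Section~\ref{sec:prelim} fixes the notation and the assumptions.
Section~\ref{sec:gn} analyzes the damped GN method.
Section~\ref{sec:free} treats the matrix-free variant and arbitrary data, and Section~\ref{sec:sym} treats the symmetric case.
The proofs are collected in the appendix.

\section{Basic notation and assumptions}\label{sec:prelim}

\subsection{Basic notation and concepts}
We write $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_{*}$ for the nuclear norm.
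Let $N:=m+n$ and $p:=rN$.
We stack $U$ on top of $V$ to form $X\in\R^{N\times r}\cong\R^p$, and we define
\[
M(X):=UV^{\top},\qquad F(X):=\Ac(M(X)),\qquad R(X):=F(X)-b.
\]
The Jacobian of $F$ is $J(X)Y=\Ac(Y_UV^{\top}+UY_V^{\top})$, where $Y_U$ and $Y_V$ are the two blocks of $Y$.
The blocks of $J(X)^{*}\lambda$ are $\Ac^{*}(\lambda)V$ and $\Ac^{*}(\lambda)^{\top}U$.
Since $F$ is a homogeneous quadratic map, $J(X)$ is linear in $X$, and
\begin{equation}\label{eq:quad}
J(X)Y=J(Y)X,\qquad F(X+Y)=F(X)+J(X)Y+F(Y).
\end{equation}
Let $H(X):=J(X)J(X)^{*}\in\R^{l\times l}$.
Our analysis is based on three quantities:
\begin{equation}\label{eq:three}
\sigma(X):=\sqrt{\lambda_{\min}(H(X))},\qquad
\omega(X):=\sqrt{\det H(X)},\qquad
\tau(X):=2\sum_aF(Y_a).
\end{equation}
Here, $\{Y_a\}$ is any orthonormal basis of $\ker J(X)$.
The $i$-th entry of $\tau(X)$ is the trace of the Hessian of $F_i$ on $\ker J(X)$.
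Thus $\tau$ measures the mean curvature of the level set of $F$ through $X$.

\subsection{Basic assumptions}
Fix $\kappa\geq1$, $\beta\geq1$, and $\eps\in(0,1)$.
Below, $C_0$ is a sufficiently large constant depending only on $\kappa$.

\begin{assumption}\label{as:A}
The data of \eqref{eq:prob} satisfy the following conditions.
\begin{itemize}
\item[(a)] The $lmn$ entries of $\sqrt{p}A_1,\dots,\sqrt{p}A_l$ are independent.
Each such entry $\xi$ has mean zero, satisfies $\Exp\exp(\xi^2/\kappa^2)\leq2$, and has a density bounded by $\kappa$.
\item[(b)] The vector $b$ is nonrandom, and $\norm{b}\leq\beta\sqrt{r}$.
\item[(c)] We have $1\leq l\leq(1-\eps)p$, and $\delta$ is a number such that
\begin{equation}\label{eq:delta}
0<\delta\leq(C_0\beta)^{-2/\eps}\qquad\text{and}\qquad r\log(2r)\leq\delta^{16}n.
\end{equation}
\end{itemize}
\end{assumption}

The factor $\sqrt{p}$ in (a) and the norm bound in (b) are normalizations; see Remark~\ref{re:scale}.

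The letters $C,C_1,C_2$ denote constants that are at least $1$ and depend only on $\kappa$.
The value of $C$ may change between occurrences.
None of these constants depends on $C_0$, which is chosen last.
For each of the finitely many values of $C$, we may therefore use
\begin{equation}\label{eq:small}
C\beta\sqrt{\delta}\leq C\beta\delta^{\eps/2}\leq1\qquad\text{and}\qquad 9r^2\leq\eps p/2.
\end{equation}
The second inequality follows from $r/N\leq2\delta^{16}$ and $\delta\leq\eps$.

The next lemma collects standard upper bounds, and is proved in Appendix~\ref{ap:upper}.

\begin{lemma}\label{le:upper}
There is an event $\Ec$, determined by $\Ac$ and of probability at least $1-3e^{-N}$, on which the following bounds hold for all $Y\in\R^{m\times n}$ and $X\in\R^{N\times r}$:
\begin{gather}
\norm{\Ac(Y)}\leq C\big(\norm{Y}_F+\norm{Y}_{*}/\sqrt{r}\big),\label{eq:rip}\\
\norm{J(X)}\leq C\norm{X}_F,\qquad\norm{F(X)}\leq C\norm{M(X)}_F\leq C\norm{X}_F^2,\label{eq:lip}\\
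\sigma(X)^2\leq\omega(X)^{2/l}\leq C\norm{X}_F^2/r.\label{eq:omega}
\end{gather}
In particular, $\sigma$ is $C$-Lipschitz on this event.
\end{lemma}

\section{Damped Gauss-Newton method}\label{sec:gn}
Assumption~\ref{as:A} is in force throughout this section.

\subsection{The Gauss-Newton direction}
The GN direction at $X$ is the minimum-norm solution of the convex subproblem $\min_D\phi(F(X)+J(X)D-B)$.
If $\sigma(X)>0$, then the solutions of this subproblem are those of $J(X)D=-R(X)$.
The direction is therefore
\begin{equation}\label{eq:dir}
D(X):=-J(X)^{\dagger}R(X)=-J(X)^{*}H(X)^{-1}R(X).
\end{equation}
It is smooth on $\{\sigma>0\}$, and $\norm{D(X)}_F\leq\norm{R(X)}/\sigma(X)$.

\subsection{The damped step and its effect on volume}
We consider the scheme
\begin{equation}\label{eq:scheme}
X_{k+1}:=G(X_k),\qquad G(X):=X+\alpha D(X),\qquad\alpha:=\delta^6/r.
\end{equation}
Our initial points will satisfy
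\begin{equation}\label{eq:start}
\norm{U_0^{\top}U_0-\Id}\leq\delta^3/4,\qquad\norm{V_0^{\top}V_0-\Id}\leq\delta^3/4,\qquad\sigma(X_0)\geq\delta.
\end{equation}
On $\Ec$, such a point has $\norm{R(X_0)}\leq\rho_0:=C_1\beta\sqrt{r}$ by \eqref{eq:lip}.
Define
\[
\Dc:=\big\{X:\ \norm{X}_F\leq\sqrt{r}\,\delta^{-2},\ \norm{U^{\top}U-V^{\top}V}\leq\delta^3\big\}.
\]
The scheme behaves well for as long as the Jacobian does not degenerate (Appendix~\ref{ap:path}).

\begin{lemma}\label{le:path}
Suppose that $\Ec$ and \eqref{eq:start} hold, and that $\sigma(X_j)\geq\delta$ for all $j<k$.
Then $X_k\in\Dc$, $\sigma(X_k)\geq\delta/2$, and
\begin{equation}\label{eq:path}
\norm{R(X_k)}\leq\rho_0\min\{1,2e^{-\alpha k}\},\qquad\alpha\sum_{j<k}\norm{R(X_j)}\leq2\rho_0.
\end{equation}
\end{lemma}

The following deterministic estimate is the core of the paper.
It is proved in Appendix~\ref{ap:volume}.

\begin{lemma}\label{le:volume}
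On $\Ec$, the map $G$ is injective on $\Gc:=\{X:\sigma(X)\geq\delta,\ \norm{R(X)}\leq\rho_0\}$.
Moreover, every $X\in\Gc$ satisfies
\begin{equation}\label{eq:volume}
\log\frac{\omega(G(X))\det G'(X)}{\omega(X)}\geq-\alpha l-\frac{\alpha\norm{\tau(X)}\norm{R(X)}}{\delta^2}-C\alpha^2p\Big(1+\frac{\norm{R(X)}^2}{\delta^4}\Big).
\end{equation}
\end{lemma}

By the coarea formula, $\omega(X)\,dX$ is surface measure on the level sets of $F$, integrated against Lebesgue measure on $\R^l$.
The term $-\alpha l$ is the contraction of the residual in $\R^l$.
The other two terms bound the additional loss of volume.

\subsection{The volume of irregular points}
We call $X$ \emph{regular} if
\begin{equation}\label{eq:regular}
\sigma(X)\geq\delta\qquad\text{and}\qquad\norm{\tau(X)}\leq\delta^3p/\sqrt{r}.
\end{equation}
By Lemma~\ref{le:path}, the first irregular iterate, if there is one, lies in a set of the form
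\[
\Bc(\rho):=\big\{X\in\Dc:\ \norm{R(X)}\leq\rho,\ \sigma(X)\geq\delta/2,\ X\text{ is not regular}\big\}.
\]
We show in Appendix~\ref{ap:bad} that this set is small.

\begin{lemma}\label{le:bad}
For every $\rho\geq\delta^4/\sqrt{r}$, we have
\begin{equation}\label{eq:bad}
\Exp\Big[\mathbf{1}_{\Ec}\int_{\Bc(\rho)}\omega(X)\,dX\Big]\leq C^pN^{-p/2}\Big(\frac{\rho}{\sqrt{r}}\Big)^l\delta^{\eps p/2}.
\end{equation}
\end{lemma}

In the proof of the main theorem, $\rho^l$ cancels the term $-\alpha l$ in \eqref{eq:volume}, and $N^{-p/2}$ cancels the density of the initial point.
The factor $\delta^{\eps p/2}$, which comes from the $p-l$ spare parameters, then dominates $C^p$.

We draw the entries of $X_0$ independently of each other and of $\Ac$, with
\begin{equation}\label{eq:init}
(U_0)_{ij}\sim\mathcal{N}(0,1/m),\qquad(V_0)_{ij}\sim\mathcal{N}(0,1/n).
\end{equation}
This choice has the following properties (Appendix~\ref{ap:init}).

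\begin{lemma}\label{le:init}
Call $X_0$ admissible if it satisfies \eqref{eq:start} and $\omega(X_0)\geq C_2^{-p}$.
For a suitable $C_2$, the probability that $\Ec$ holds and $X_0$ is not admissible is at most $4e^{-\delta^6n/800}+2e^{-p}$.
\end{lemma}

\subsection{Local convergence}
The last phase is a Kantorovich-type argument, given in Appendix~\ref{ap:local}.
We allow inexact directions for later use.

\begin{lemma}\label{le:local}
Suppose that $\Ec$ holds, and let $b\in\R^l$ be arbitrary.
Let $\sigma(Y_0)\geq3\delta/4$, $\norm{R(Y_0)}\leq2\delta^3$, and $Y_{j+1}:=Y_j+D_j$.
Assume that, whenever $\norm{Y_j-Y_0}_F\leq8\delta^2$,
\begin{equation}\label{eq:inexact}
\norm{D_j}_F\leq\norm{D(Y_j)}_F\qquad\text{and}\qquad\norm{R(Y_j)+J(Y_j)D_j}\leq\norm{R(Y_j)}/4.
\end{equation}
Then $\sigma(Y_j)\geq\delta/2$ and $\norm{R(Y_{j+1})}\leq\norm{R(Y_j)}/2$ for all $j$.
The sequence converges to a zero $Y_{\star}$ of $R$, and $\norm{Y_j-Y_{\star}}_F\leq4\norm{R(Y_j)}/\delta$.
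If $D_j=D(Y_j)$ for all $j$, then $\norm{R(Y_j)}\leq\delta^22^{-2^j}$.
\end{lemma}

\subsection{The algorithm and its global convergence}
Algorithm~\ref{alg:gn} takes damped steps first and full steps afterwards.

\begin{algorithm}[ht]
\caption{(\textit{Damped Gauss-Newton algorithm})}\label{alg:gn}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} Draw $X_0$ by \eqref{eq:init}. Set $\alpha:=\delta^6/r$ and $k_0:=\lceil\alpha^{-1}\log(r/\delta^4)\rceil$.
\FOR{$k=0,1,2,\dots$}
\STATE \textit{GN direction:} Solve $H(X_k)\lambda_k=R(X_k)$, and set $Z_k:=\Ac^{*}(\lambda_k)$.
\STATE \textit{Step-size:} Set $\alpha_k:=\alpha$ if $k<k_0$, and $\alpha_k:=1$ otherwise.
\STATE Update $U_{k+1}:=U_k-\alpha_kZ_kV_k$ and $V_{k+1}:=V_k-\alpha_kZ_k^{\top}U_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\textbf{Per-iteration complexity:}}
Forming $J(X_k)$ costs $O(lmnr)$ operations, and forming and solving the linear system costs $O(l^2p)$.
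Section~\ref{sec:free} avoids both.

\vspace{0.5ex}
\paragraph{\textbf{Global convergence:}}
Our main result is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:A} hold, and let $\{X_k\}$ be generated by Algorithm~\ref{alg:gn}.
Then $k_0\leq\delta^{-7}r\log(2r)$.
With probability at least $1-\exp(-\delta^7n)$ over $\Ac$ and $X_0$, the event $\Ec$ and the following statements hold.
\begin{itemize}
\item[(a)] For $0\leq k\leq k_0$, we have $\sigma(X_k)\geq\delta$ and $\norm{\Ac(U_kV_k^{\top})-b}\leq2C_1\beta\sqrt{r}\,e^{-\alpha k}$.
\item[(b)] For $j\geq0$, we have $\sigma(X_{k_0+j})\geq\delta/2$ and $\norm{\Ac(U_{k_0+j}V_{k_0+j}^{\top})-b}\leq\delta^22^{-2^j}$.
\item[(c)] The iterates converge to a solution $X_{\star}$ of \eqref{eq:system}, which is a global minimizer of \eqref{eq:prob}.
Moreover, $\norm{X_{k_0+j}-X_{\star}}_F\leq4\delta\,2^{-2^j}$ for $j\geq0$.
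\end{itemize}
\end{theorem}

\begin{remark}\label{re:scale}
Multiplying $\Ac$ and $b$ by the same nonzero number does not change the iterates.
Also, for $t>0$, the iterates with data $b$ and initial point $tX_0$ are $t$ times those with data $b/t^2$ and initial point $X_0$.
Hence every nonrandom $b$ is covered with $\beta=1$, if we start from $tX_0$ with $t^2\geq\norm{b}/\sqrt{r}$.
\end{remark}

We may let $\eps$ tend to zero.
Taking $\beta=1$, $\delta:=(r\log(2r)/n)^{1/16}$, and $\eps:=2\log C_0/\log(1/\delta)$ gives the first half of the next statement.
The second half is the dimension count of Section~\ref{sec:intro}.

\begin{corollary}\label{co:sharp}
Let $n\to\infty$ with $r\log(2r)=o(n)$ and $\kappa$ fixed.
Suppose that Assumption~\ref{as:A}(a),(b) holds with $\beta=1$.
If
\[
l\leq\Big(1-\frac{32\log C_0}{\log\big(n/(r\log(2r))\big)}\Big)\,r(m+n)=(1-o(1))\,r(m+n),
\]
then Algorithm~\ref{alg:gn}, with $k_0\leq n$, converges to a solution of \eqref{eq:system} with probability $1-o(1)$.
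If $l>r(m+n-r)=(1-o(1))\,r(m+n)$, then, whatever $\Ac$ is, \eqref{eq:system} has no solution for almost every $b$.
\end{corollary}

\section{Matrix-free Gauss-Newton algorithm and arbitrary data}\label{sec:free}

\subsection{Stability of the damped phase}
Both results of this section follow by comparison with an exact run, through the following lemma (Appendix~\ref{ap:shadow}).

\begin{lemma}\label{le:shadow}
Suppose that the conclusions of Theorem~\ref{th:main} hold for an admissible $X_0$, and set $\theta:=\exp(-r\delta^{-5})$.
Let $\tilde{X}_0:=X_0$ and $\tilde{X}_{k+1}:=\tilde{X}_k+\alpha\tilde{D}_k$ for $k<k_0$.
Assume that $\norm{\tilde{D}_k-D(\tilde{X}_k)}_F\leq\theta$ whenever
\begin{equation}\label{eq:tube}
\sigma(\tilde{X}_k)\geq3\delta/4,\qquad\norm{R(\tilde{X}_k)}\leq2\rho_0,\qquad\norm{\tilde{X}_k}_F\leq2\sqrt{r}\,\delta^{-2}.
\end{equation}
Then \eqref{eq:tube} holds for all $k\leq k_0$, and $\norm{R(\tilde{X}_{k_0})}\leq3\delta^3/2$.
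\end{lemma}

\subsection{Approximation of the Gauss-Newton direction}
Let $L:=r\delta^{-5}$ and $s:=\lceil r^2\delta^{-13}\rceil$.
We replace $D(X)$ by the result $D^{(s)}$ of $s$ gradient steps on the linearized least-squares problem:
\begin{equation}\label{eq:inner}
D^{(0)}:=0,\qquad D^{(i+1)}:=D^{(i)}-L^{-1}J(X)^{*}\big(J(X)D^{(i)}+R(X)\big).
\end{equation}
Each step evaluates $\Ac$ and $\Ac^{*}$ once, and takes $O(mnr)$ further operations.

\begin{theorem}\label{th:free}
Under Assumption~\ref{as:A}, run Algorithm~\ref{alg:gn} with $D^{(s)}$ in place of the GN direction.
With probability at least $1-\exp(-\delta^7n)$, the iterates converge to a solution of \eqref{eq:system}, and for every $\eta\in(0,1)$ the residual norm is at most $\eta$ after
\[
O\big(\delta^{-20}r^3\log(2r)+\delta^{-13}r^2\log(2/\eta)\big)
\]
evaluations of $\Ac$ and $\Ac^{*}$.
\end{theorem}

For fixed $r,\eps,\beta,\kappa$, the total work is thus $O(lmn\log(2/\eta))$, which is linear in the size of the input.

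\subsection{Data that depend on the operator}
Assumption~\ref{as:A}(b) excludes data such as $b=\Ac(M^{\natural})$.
A large initial point removes this restriction.

\begin{theorem}\label{th:all}
Let Assumption~\ref{as:A}(a),(c) hold with $\beta=1$.
With probability at least $1-\exp(-\delta^7n)$, the following is true for all $b\in\R^l$ and all $t>0$ with $t^2\geq\norm{b}\exp(2r\delta^{-5})$:
Algorithm~\ref{alg:gn}, started from $tX_0$, converges to a solution of \eqref{eq:system}, and its residual norm at iteration $k_0+j$ is at most $t^2\delta^22^{-2^j}$.
In particular, $\Ac$ maps the matrices of rank at most $r$ onto $\R^l$.
\end{theorem}

Theorems~\ref{th:free} and~\ref{th:all} are proved in Appendix~\ref{ap:free}.

\section{Symmetric low-rank matrix optimization}\label{sec:sym}
Let $m=n$, and consider
\begin{equation}\label{eq:sym}
\min_U\big\{\phi\big(\Ac(UU^{\top})-B\big)\ :\ U\in\R^{n\times r}\big\}.
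\end{equation}
We now set $X:=U$, $N:=n$, $p:=nr$, and $M(X):=UU^{\top}$.
The matrices $A_i$ still have independent entries, although only their symmetric parts matter.
The initial point has independent $\mathcal{N}(0,1/n)$ entries.
The direction is again \eqref{eq:dir}, so the update in Algorithm~\ref{alg:gn} becomes
\[
U_{k+1}:=U_k-\alpha_k(Z_k+Z_k^{\top})U_k.
\]

\begin{theorem}\label{th:sym}
With these definitions, Theorems~\ref{th:main}, \ref{th:free}, and~\ref{th:all} hold for \eqref{eq:sym} and the system $\Ac(UU^{\top})=b$.
Corollary~\ref{co:sharp} holds with $nr$ in place of $r(m+n)$, and $nr-r(r-1)/2$ in place of $r(m+n-r)$.
\end{theorem}

The proof is in Appendix~\ref{ap:sym}.
For $n\ll l\ll n^2/\log n$, the theorem says that GN solves a random semidefinite feasibility problem at rank $(1+o(1))\,l/n$.
This is asymptotically the least rank possible for generic data, whereas the general Burer-Monteiro guarantees \cite{Boumal,Cifuentes} require rank about $\sqrt{2l}$.

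For $r=1$ and $b=0$, the limit is nonzero, because $\sigma(X_{\star})\geq\delta/2$.
We thus find a nontrivial common zero of $(1-\eps)n$ random real quadratic forms, to accuracy $\eta$, with $O_{\eps}(\log(2/\eta))$ passes over the coefficients.
The bound in \cite[Theorem 2]{MS24} is $O(n^{9/2})$ times the number of coefficients, for Gaussian forms.
That result, however, allows a much smaller gap $n-l$ than ours.

\section{Conclusions}
We have shown that, for random measurements and low rank, GN from a random initial point solves \eqref{eq:system} in asymptotically the whole range where solutions can be expected.
Nondegeneracy along the iterates is a consequence of the way GN transports volume.

Our constants are not meant to be practical.
The step-size is exponentially small in $1/\eps$, and we do not know whether a polynomial dependence, or a linesearch starting from the full step, suffices.
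Structured operators, such as entry sampling and subsampled Fourier transforms, are not covered.
The threshold for the surrogate scheme of \cite{TranDinh} also remains open.
That scheme contracts the residual at different rates in different directions, whereas our proof uses that GN contracts it isotropically.

\appendix
\section{The proof of technical results}
We use \eqref{eq:small} without further comment.
Let $v_q$ be the volume of the unit ball of $\R^q$.
Then $v_q\leq(2\pi e/q)^{q/2}$, so that $v_qp^{q/2}\leq C^p$ for $q\leq p$.
We also need the following known facts.
\begin{itemize}
\item[(F1)] \cite[Proposition 2.6.1 and Theorem 4.4.5]{Vershynin}.
Let $\xi_i$ be independent and centered, with $\Exp\exp(\xi_i^2/\kappa^2)\leq2$.
For every unit vector $a$, we have $\Exp\exp(\iprods{a,\xi}^2/C)\leq2$.
A $q_1\times q_2$ matrix with such entries has norm at most $C(\sqrt{q_1}+\sqrt{q_2}+t)$ with probability at least $1-2e^{-t^2}$.
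\item[(F2)] \cite[Theorem 1.1]{RV}.
If a random vector has independent coordinates with densities bounded by $\kappa$, then its orthogonal projection onto any $q$-dimensional subspace has a density bounded by $C^q$.
\item[(F3)] \cite[Theorem II.13]{DS}.
For $r\leq n$, the singular values of an $n\times r$ matrix with independent $\mathcal{N}(0,1/n)$ entries are all within $\sqrt{r/n}+t$ of $1$, with probability at least $1-2e^{-nt^2/2}$.
\item[(F4)] \cite[Chapter 4]{Gupta}.
The normalizing constant of the matrix $t$-distribution with one degree of freedom is
\[
\int_{\R^{N\times r}}\det(\Id+Y^{\top}Y)^{-(N+r)/2}\,dY=\pi^{p/2}\prod_{j=1}^r\frac{\Gamma(j/2)}{\Gamma((N+j)/2)}.
\]
By log-convexity of $\Gamma$, the factor with $j=1$ is the largest.
By Stirling's formula, the integral is therefore at most $C^pN^{-p/2}$.
\end{itemize}

\subsection{The proof of Lemma~\ref{le:upper}: Upper bounds on the operator}\label{ap:upper}
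Let $S$ be the supremum of $\iprods{u,\Ac(Y)}$ over unit vectors $u\in\R^l$ and matrices with $\rank Y\leq r$ and $\norm{Y}_F=1$.
Both sets have $\frac18$-nets of size at most $C^p$; for the second, see \cite[Lemma 3.1]{CandesPlan}.
A matrix of rank at most $2r$ is the sum of two Frobenius-orthogonal matrices of rank at most $r$.
Hence $S$ exceeds the maximum over the nets by at most $(1+\sqrt2)S/8$.
By (F1) and a union bound, $S\leq C$ with probability at least $1-e^{-p}$.

For a general $Y$, split its singular value decomposition into consecutive groups $Y_1,Y_2,\dots$ of $r$ terms.
Then $\norm{Y_{j+1}}_F\leq\norm{Y_j}_{*}/\sqrt{r}$, which gives \eqref{eq:rip}.
The bounds \eqref{eq:lip} hold because $M(X)$, $Y_UV^{\top}$, and $UY_V^{\top}$ have rank at most $r$.
Since $J$ is linear, $|\sigma(X)-\sigma(Y)|\leq\norm{J(X-Y)}\leq C\norm{X-Y}_F$.

Finally, let $S_1$ and $S_2$ be the vertical stacks of the matrices $A_i$ and $A_i^{\top}$, respectively.
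By (F1), both have norm at most $C\sqrt{lN/p}=C\sqrt{l/r}$, with probability at least $1-2e^{-N}$.
In that case,
\[
\tr H(X)=\norm{S_1V}_F^2+\norm{S_2U}_F^2\leq Cl\norm{X}_F^2/r.
\]
The arithmetic-geometric mean inequality gives \eqref{eq:omega}.
\Eproof

\subsection{The proof of Lemma~\ref{le:path}: The damped iterates}\label{ap:path}
Write $R_j:=R(X_j)$ and $D_j:=D(X_j)$.
For $j<k$, \eqref{eq:quad} gives $R_{j+1}=(1-\alpha)R_j+\alpha^2F(D_j)$.
Hence
\begin{equation}\label{eq:res}
\norm{R_{j+1}}\leq\big(1-\alpha+C\alpha^2\norm{R_j}/\delta^2\big)\norm{R_j}.
\end{equation}
Since $C\alpha\rho_0/\delta^2\leq1/4$, induction gives $\norm{R_{j+1}}\leq(1-\alpha/2)\norm{R_j}\leq\rho_0$.
This proves the bound on the sum in \eqref{eq:path}.
Inserting that bound into \eqref{eq:res}, we get $\norm{R_k}\leq\rho_0e^{-\alpha k+1/2}\leq2\rho_0e^{-\alpha k}$.

Each step has length at most $\alpha\rho_0/\delta\leq\delta^4$, so $\sigma(X_k)\geq\delta-C\delta^4\geq\delta/2$.
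Moreover,
\[
\norm{X_k}_F\leq2\sqrt{r}+2\rho_0/\delta\leq\sqrt{r}\,\delta^{-2}.
\]

The blocks of $D(X)$ are $D_U=-ZV$ and $D_V=-Z^{\top}U$ for a common matrix $Z$.
It follows that $U^{\top}D_U+D_U^{\top}U=V^{\top}D_V+D_V^{\top}V$, as for gradient flow \cite{DuHuLee}.
Step $j$ therefore changes $U^{\top}U-V^{\top}V$ by at most $\alpha^2\norm{D_j}_F^2$ in norm.
These changes add up to at most $2\alpha\rho_0^2/\delta^2=2C_1^2\beta^2\delta^4\leq\delta^3/2$.
Together with \eqref{eq:start}, this shows that $X_k\in\Dc$.
\Eproof

\subsection{The proof of Lemma~\ref{le:volume}: Transport of volume}\label{ap:volume}
\emph{The derivative of $D$.}
Fix $X$ with $\sigma(X)>0$, and omit the argument $X$.
Let $\lambda:=H^{-1}R$, $P:=J^{\dagger}J$, and $\Pi:=\Id-P$, so that $\Pi$ is the projector onto $\ker J$.
Define a linear operator $Q$ on $\R^{N\times r}$ by $QY:=J(Y)^{*}\lambda$.
Then $\iprods{Y,QY}=2\iprods{\lambda,F(Y)}$.

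Differentiate $JJ^{*}\lambda=R$ in a direction $Y$.
Using $J^{*}\lambda=-D$ and $J(Y)D=J(D)Y$, we find
\[
H\lambda'[Y]=JY+J(D)Y-JQY.
\]
Since $D'[Y]=-QY-J^{*}\lambda'[Y]$, this yields
\begin{equation}\label{eq:Dprime}
D'=-P-\Pi Q-J^{\dagger}J(D),\qquad\tr D'=-l-\iprods{\lambda,\tau}-\tr\big(J(D)J^{\dagger}\big).
\end{equation}
Let $\Gc^{+}:=\{X:\sigma(X)\geq\delta/2,\ \norm{R(X)}\leq2\rho_0\}$.
On this set, \eqref{eq:lip} shows that both $\norm{Q}$ and $\norm{J(D)}\norm{J^{\dagger}}$ are at most $C\norm{R}/\delta^2$.
Hence
\begin{equation}\label{eq:Lambda}
\norm{D'}+\norm{J(D)J^{\dagger}}\leq1+C\norm{R}/\delta^2\leq\Lambda:=\sqrt{r}\,\delta^{-3}\qquad\text{on }\Gc^{+}.
\end{equation}
Note that $\alpha\Lambda\leq1/2$.

\emph{Injectivity.}
Let $X,Y\in\Gc$ satisfy $G(X)=G(Y)$.
Then $\norm{X-Y}_F\leq2\alpha\rho_0/\delta\leq\delta^4$, so $\sigma\geq\delta/2$ on the segment joining them.
By \eqref{eq:quad},
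\[
R((1-t)X+tY)=(1-t)R(X)+tR(Y)-t(1-t)F(Y-X).
\]
The segment thus lies in $\Gc^{+}$.
Now \eqref{eq:Lambda} gives $\norm{X-Y}_F=\alpha\norm{D(X)-D(Y)}_F\leq\frac12\norm{X-Y}_F$, and so $X=Y$.

\emph{The determinant.}
Let $X\in\Gc$ and $J_{+}:=J(G(X))=J+\alpha J(D)$.
We have $J_{+}J_{+}^{*}\succeq(J_{+}P)(J_{+}P)^{*}$ and $J_{+}P=(\Id+\alpha J(D)J^{\dagger})J$.
Therefore,
\[
\omega(G(X))\geq\omega(X)\det\big(\Id+\alpha J(D)J^{\dagger}\big).
\]
If $E$ is a square matrix of order at most $p$ with $\norm{E}\leq1/2$, then $\det(\Id+E)>0$, and the power series of the logarithm gives $\log\det(\Id+E)\geq\tr E-p\norm{E}^2$.
Apply this to $E=\alpha D'$ and to $E=\alpha J(D)J^{\dagger}$, and add the results.
By \eqref{eq:Dprime}, the terms $\tr(J(D)J^{\dagger})$ cancel.
Using \eqref{eq:Lambda} and $\norm{\lambda}\leq\norm{R}/\delta^2$, we obtain \eqref{eq:volume}.
\Eproof

\subsection{The proof of Lemma~\ref{le:bad}: Irregular points}\label{ap:bad}
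By Fubini's theorem, we may estimate the expectation at a fixed $X$ and then integrate.
We may assume that $U$ and $V$ have full rank.
Define the random ellipsoid
\[
\Oc:=\{\lambda\in\R^l:\norm{J(X)^{*}\lambda}_F\leq1\}.
\]
Its volume is $v_l/\omega(X)$, which is infinite if $\omega(X)=0$.

\emph{Step 1: A small-ball estimate.}
Set
\[
\Psi_X(t):=\det(\Id+t^2U^{\top}U)^{-(n-r)/2}\det(\Id+t^2V^{\top}V)^{-(m-r)/2}.
\]
We claim that, for each fixed $\lambda\neq0$ and $\rho>0$,
\begin{equation}\label{eq:smallball}
\begin{aligned}
\Prob(\lambda\in\Oc)&\leq C^p\Psi_X(\norm{\lambda}),\\
\Prob\big(\lambda\in\Oc,\ \norm{R(X)}\leq\rho\big)&\leq C^p\Psi_X(\norm{\lambda})\big(\rho/\norm{M(X)}_F\big)^l.
\end{aligned}
\end{equation}
Complete the left singular vectors of $U$ and $V$ to orthonormal bases $f_1,\dots,f_m$ and $g_1,\dots,g_n$.
For the pairs $(i,j)$ in which exactly one index is at most $r$, put
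\[
z_{ij}:=\sqrt{p}\,f_i^{\top}\Ac^{*}(\lambda)g_j/\norm{\lambda}.
\]
Let $w_{ij}$ be $\norm{\lambda}$ times the $i$-th singular value of $U$ if $i\leq r$, and $\norm{\lambda}$ times the $j$-th singular value of $V$ if $j\leq r$.
Then $\lambda\in\Oc$ implies $\sum w_{ij}^2z_{ij}^2\leq p$.
Also let $y:=\sqrt{p}\,F(X)/\norm{M(X)}_F$.

The variables $z_{ij}$ and $y_1,\dots,y_l$ are the inner products of $\sqrt{p}\,(A_1,\dots,A_l)$ with the tensors
\[
\frac{\lambda}{\norm{\lambda}}\otimes f_ig_j^{\top}\qquad\text{and}\qquad e_a\otimes\frac{M(X)}{\norm{M(X)}_F}\quad(1\leq a\leq l).
\]
These tensors are orthonormal, because $M(X)$ lies in the span of the $f_ig_j^{\top}$ with $i,j\leq r$.
By (F2), every subfamily of these variables has a joint density bounded by $C^p$.

Keep only the $z_{ij}$ with $w_{ij}\geq1$.
If $\lambda\in\Oc$, they lie in a fixed ellipsoid of volume at most
\[
C^p\prod\max\{1,w_{ij}\}^{-1}\leq C^p\prod(1+w_{ij}^2)^{-1/2}=C^p\Psi_X(\norm{\lambda}).
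\]
If $\norm{R(X)}\leq\rho$, then $y$ lies in a fixed ball of volume at most $C^p(\rho/\norm{M(X)}_F)^l$.
This proves \eqref{eq:smallball}.

\emph{Step 2: Detecting a small singular value.}
Suppose that $0<\sigma(X)<\delta$.
Let $\lambda_0$ be a point of $\Oc$ of maximal norm, so that $\norm{\lambda_0}=1/\sigma(X)$.
The set $\frac34\lambda_0+\frac14\Oc$ is contained in $\Oc$, and its points have norm at least $1/(2\delta)$.
Hence
\begin{equation}\label{eq:ellipsoid}
\frac{1}{\omega(X)}\leq\frac{4^l}{v_l}\vol\big\{\lambda\in\Oc:\norm{\lambda}\geq1/(2\delta)\big\}.
\end{equation}
If also $\sigma(X)\geq\delta/2$, then $\Oc$ lies in the ball of radius $2/\delta$.

\emph{Step 3: Points with $\delta/2\leq\sigma(X)<\delta$.}
Let $\Bc_1$ be this part of $\Bc(\rho)$.
On $\Ec$, \eqref{eq:omega} shows that its points satisfy $\norm{X}_F^2\geq r\delta^2/C\geq2r\delta^3$.
So fix $X\in\Dc$ with $\norm{X}_F^2\geq2r\delta^3$.
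Then
\begin{equation}\label{eq:Mlower}
4\norm{M(X)}_F^2=\norm{X^{\top}X}_F^2-\norm{U^{\top}U-V^{\top}V}_F^2\geq\frac{\norm{X}_F^4}{r}-r\delta^6\geq\frac{3\norm{X}_F^4}{4r}.
\end{equation}
Both $U^{\top}U$ and $V^{\top}V$ dominate $(X^{\top}X-\delta^3\Id)/2$.
For $t\geq1/(2\delta)$, both $\Id+t^2U^{\top}U$ and $\Id+t^2V^{\top}V$ therefore dominate $(\Id+\delta^{-2}X^{\top}X)/8$.
It follows that
\begin{equation}\label{eq:Psi}
\Psi_X(t)\leq C^p\det(\Id+\delta^{-2}X^{\top}X)^{-(N-2r)/2}\qquad\text{for }t\geq1/(2\delta).
\end{equation}
Write $\omega=\omega^2\cdot\omega^{-1}$.
Bound the first factor by \eqref{eq:omega} and the second by \eqref{eq:ellipsoid}.
Then \eqref{eq:smallball}, \eqref{eq:Mlower}, and \eqref{eq:Psi} give
\begin{align*}
\Exp\big[\mathbf{1}_{\Ec}\mathbf{1}_{X\in\Bc_1}\omega(X)\big]
&\leq\Big(\frac{C\norm{X}_F^2}{r}\Big)^l\frac{4^l}{v_l}\int_{\frac{1}{2\delta}\leq\norm{\lambda}\leq\frac{2}{\delta}}\Prob\big(\lambda\in\Oc,\ \norm{R(X)}\leq\rho\big)\,d\lambda\\
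&\leq C^p\delta^{-l}\Big(\frac{\rho}{\sqrt{r}}\Big)^l\det(\Id+\delta^{-2}X^{\top}X)^{-(N-2r)/2}.
\end{align*}
The powers of $\norm{X}_F$ have cancelled, which is why $\Dc$ is allowed to be so large.

On $\Dc$, the arithmetic-geometric mean inequality gives $\det(\Id+\delta^{-2}X^{\top}X)\leq(2\delta^{-6})^r$.
We may thus replace the exponent $-(N-2r)/2$ by $-(N+r)/2$, at the cost of a factor $(2\delta^{-6})^{3r^2/2}$.
Substituting $X=\delta Y$ and using (F4), we get
\[
\Exp\Big[\mathbf{1}_{\Ec}\int_{\Bc_1}\omega\,dX\Big]\leq C^pN^{-p/2}\Big(\frac{\rho}{\sqrt{r}}\Big)^l\delta^{\,p-l-9r^2}.
\]
Since $p-l-9r^2\geq\eps p/2$, this is of the form \eqref{eq:bad}.

\emph{Step 4: The mean curvature is small.}
We claim that, for every fixed $X$,
\begin{equation}\label{eq:tau}
\Prob\big(\Ec,\ \norm{\tau(X)}>\delta^3p/\sqrt{r}\big)\leq(2r)^{-p/\delta}.
\end{equation}
For an orthogonal projector $S$ on $\R^{N\times r}$, let $T(S):=\sum_aM(Y_a)$, where $\{Y_a\}$ is an orthonormal basis of its range.
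View $S$ as an $r\times r$ array of $N\times N$ blocks $S_{ij}$.
Then $T(S)$ is a submatrix of $\sum_aY_aY_a^{\top}=\sum_{j=1}^rS_{jj}$.
Hence $T$ is linear in $S$, and
\begin{equation}\label{eq:T}
\norm{T(S)}_{*}\leq\rank S,\qquad\norm{T(S)}_F\leq\sqrt{r}\,\norm{S}_F=\sqrt{r\rank S}.
\end{equation}
If $\Pi$ is the projector onto $\ker J(X)$, then $\tau(X)=2\Ac(T(\Pi))$.

Let $h:=\lceil\delta^7p\rceil$.
By \eqref{eq:delta}, we have $r^2\leq h\leq2\delta^7p$.
Partition $\{1,\dots,l\}$ into at most $2\delta^{-7}$ sets $I$ of size at most $h$.
Let $\Pi_I$ be the projector onto the kernel of $J(X)$ with the rows in $I$ deleted.
Then $\Pi_I-\Pi$ is an orthogonal projector of rank at most $h$.
On $\Ec$, \eqref{eq:rip} and \eqref{eq:T} give
\[
\norm{\Ac(T(\Pi_I-\Pi))}\leq C\big(\sqrt{rh}+h/\sqrt{r}\big)\leq Ch/\sqrt{r}.
\]
The matrix $T(\Pi_I)$ is independent of $(A_i)_{i\in I}$, and its Frobenius norm is at most $\sqrt{rp}$.
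Given the other $A_i$, the variables $\zeta_i:=\iprods{A_i,T(\Pi_I)}$, $i\in I$, are independent.
They satisfy $\Exp\exp(\zeta_i^2/(Cr))\leq2$ by (F1).
By Markov's inequality,
\[
\Prob\Big(\sum_{i\in I}\zeta_i^2>h^2/r\Big)\leq2^h\exp\Big(-\frac{h^2}{Cr^2}\Big).
\]
By \eqref{eq:delta}, we have $h^2/r^2\geq\delta^{14}pN/r\geq\delta^{-2}p\log(2r)$.
The sum of these probabilities over all $I$ is therefore at most $(2r)^{-p/\delta}$.
If $\Ec$ holds and none of these events occurs, then each block $(\tau_i(X))_{i\in I}$ has norm at most $Ch/\sqrt{r}$.
Consequently, $\norm{\tau(X)}\leq C\delta^{7/2}p/\sqrt{r}\leq\delta^3p/\sqrt{r}$, which proves \eqref{eq:tau}.

\emph{Step 5: The remaining points.}
Every point of $\Bc(\rho)\setminus\Bc_1$ violates the second condition in \eqref{eq:regular}.
We have $\vol\Dc\leq C^p\delta^{-2p}N^{-p/2}$.
On $\Ec$, \eqref{eq:omega} gives $\omega\leq C^p\delta^{-2p}$ throughout $\Dc$.
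By \eqref{eq:tau}, these points contribute at most
\[
C^pN^{-p/2}\delta^{-4p}(2r)^{-p/\delta}\leq C^pN^{-p/2}(\delta^4/r)^p\delta^p,
\]
where we used $(2r)^{-1/\delta}\leq\delta^9/r$.
Since $(\delta^4/r)^p\leq(\rho/\sqrt{r})^l$, the proof is complete.
\Eproof

\subsection{The proof of Lemma~\ref{le:init}: The initial point}\label{ap:init}
By (F3) with $t=\delta^3/20$, the first two conditions in \eqref{eq:start} fail with probability at most $4e^{-\delta^6n/800}$.
Fix an $X_0$ that satisfies them, and let $\Oc$ be its ellipsoid.
Then $\Psi_{X_0}(t)\leq(2/t)^{p-2r^2}$.
We also have $p-2r^2-l\geq\eps p/2\geq1$.
Integrating the first bound in \eqref{eq:smallball} in polar coordinates gives
\begin{equation}\label{eq:tail}
v_l^{-1}\,\Exp\vol\{\lambda\in\Oc:\norm{\lambda}\geq t\}\leq C^pt^{-\eps p/2}\qquad\text{for all }t\geq1.
\end{equation}
Taking $t=1$, we get $\Exp[1/\omega(X_0)]\leq1+C^p$.
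By Markov's inequality, $\omega(X_0)\geq C_2^{-p}$ with probability at least $1-e^{-p}$.
The same bound shows that $\sigma(X_0)>0$ almost surely.

On $\Ec$, we have $\omega(X_0)\leq C^p$ by \eqref{eq:omega}.
Combining \eqref{eq:ellipsoid} with \eqref{eq:tail} for $t=1/(2\delta)$ yields
$\Prob(\Ec,\ \sigma(X_0)<\delta)\leq C^p\delta^{\eps p/2}\leq e^{-p}$.
\Eproof

\subsection{The proof of Lemma~\ref{le:local}: Local convergence}\label{ap:local}
Write $R_j:=R(Y_j)$.
Suppose that $\norm{Y_j-Y_0}_F\leq8\delta^2$ and $\norm{R_j}\leq2\delta^3$.
Then $\sigma(Y_j)\geq3\delta/4-C\delta^2\geq\delta/2$, so $\norm{D_j}_F\leq2\norm{R_j}/\delta$.
By \eqref{eq:quad} and \eqref{eq:lip},
\[
\norm{R_{j+1}}\leq\norm{R_j+J(Y_j)D_j}+C\norm{R_j}^2/\delta^2\leq\norm{R_j}/2.
\]
The step lengths thus add up to at most $4\norm{R_0}/\delta\leq8\delta^2$, and the argument continues by induction.
Summing the step lengths from index $j$ proves convergence and the bound on $\norm{Y_j-Y_{\star}}_F$.

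For exact directions, $q_j:=C\norm{R_j}/\delta^2$ satisfies $q_{j+1}\leq q_j^2$ and $q_0\leq1/2$.
Hence $\norm{R_j}\leq\delta^2q_j\leq\delta^22^{-2^j}$.
\Eproof

\subsection{The proof of Theorem~\ref{th:main}: Global convergence}\label{ap:main}
First,
\begin{equation}\label{eq:time}
\alpha k_0\leq\log r+4\log(1/\delta)+1\leq\log(2r)/\delta.
\end{equation}
This gives $k_0\leq\delta^{-7}r\log(2r)\leq n$.

Fix an operator $\Ac$ for which $\Ec$ holds.
For $0\leq k\leq k_0$, let $\Sc_k$ be the set of admissible $X_0$ such that $X_0,\dots,X_{k-1}$ are regular and $X_k$ is not.
Put $\bar\rho_k:=2\rho_0e^{-\alpha k}$.
By Lemma~\ref{le:path}, we have $G^j(\Sc_k)\subseteq\Gc$ for $j<k$, and $G^k(\Sc_k)\subseteq\Bc(\bar\rho_k)$.
By Lemma~\ref{le:volume}, $G^k$ is injective on $\Sc_k$.

For $X_0\in\Sc_k$, sum \eqref{eq:volume} over $X_0,\dots,X_{k-1}$.
By \eqref{eq:regular} and \eqref{eq:path}, the terms containing $\tau$ add up to at most
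\[
\frac{\delta^3p}{\sqrt{r}}\cdot\frac{2\rho_0}{\delta^2}=2C_1\beta\delta p\leq p.
\]
By \eqref{eq:path} and \eqref{eq:time}, the terms of order $\alpha^2$ add up to at most
\[
C\alpha p\big(\alpha k_0+2\rho_0^2/\delta^4\big)\leq Cp(\delta^5+\beta^2\delta^2)\leq p.
\]
Since $\omega(X_0)\geq C_2^{-p}$, we conclude that
\[
\omega(G^k(X_0))\det(G^k)'(X_0)\geq C^{-p}e^{-\alpha kl}\qquad\text{for all }X_0\in\Sc_k.
\]
The change of variables formula now gives
\begin{equation}\label{eq:Sk}
\vol\Sc_k\leq C^pe^{\alpha kl}\int_{\Bc(\bar\rho_k)}\omega(X)\,dX.
\end{equation}

Next, we average over $\Ac$.
The point $X_0$ is independent of $\Ac$, and its density is at most $N^{p/2}$.
The definition of $k_0$ ensures that $\bar\rho_k\geq\delta^4/\sqrt{r}$.
By \eqref{eq:Sk} and Lemma~\ref{le:bad},
\begin{align*}
\Prob(\Ec,\ X_0\in\Sc_k)
&\leq N^{p/2}\cdot C^pe^{\alpha kl}\cdot N^{-p/2}\big(2C_1\beta e^{-\alpha k}\big)^l\delta^{\eps p/2}\\
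&\leq\big(C\beta\delta^{\eps/2}\big)^p\leq e^{-2p}.
\end{align*}
We add the failure probabilities in Lemmas~\ref{le:upper} and~\ref{le:init}.
Outside an event of probability at most
\[
3e^{-N}+4e^{-\delta^6n/800}+2e^{-p}+(n+1)e^{-2p}\leq e^{-\delta^7n},
\]
the event $\Ec$ holds, $X_0$ is admissible, and $X_0,\dots,X_{k_0}$ are all regular.

Part (a) then follows from Lemma~\ref{le:path}.
In particular, $\norm{R(X_{k_0})}\leq2\rho_0\delta^4/r\leq\delta^3$.
Lemma~\ref{le:local} with $Y_0:=X_{k_0}$ gives (b) and (c).
\Eproof

\subsection{The proof of Lemma~\ref{le:shadow}: Stability}\label{ap:shadow}
For $k\leq k_0$, consider the ball of radius $\delta^6/\sqrt{r}$ around $X_k\in\Dc$.
On this ball, $\sigma\geq3\delta/4$ and $\norm{J}\leq C\sqrt{r}\,\delta^{-2}$.
Hence $R$ differs there from $R(X_k)$ by at most $C\delta^4\leq\delta^3/2$.
Every point of the ball thus satisfies \eqref{eq:tube} and \eqref{eq:Lambda}.

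Let $d_k:=\norm{\tilde{X}_k-X_k}_F$.
If $d_k\leq\delta^6/\sqrt{r}$, then $d_{k+1}\leq(1+\alpha\Lambda)d_k+\alpha\theta$.
By \eqref{eq:time}, we have $\alpha k_0\Lambda\leq2r\delta^{-4}$.
Induction gives
\[
d_k\leq\frac{\theta}{\Lambda}\big((1+\alpha\Lambda)^k-1\big)\leq\theta\exp(2r\delta^{-4})\leq\delta^6/\sqrt{r}\qquad\text{for all }k\leq k_0.
\]
Both conclusions follow, since $\norm{R(X_{k_0})}\leq\delta^3$.
\Eproof

\subsection{The proof of Theorems~\ref{th:free} and~\ref{th:all}: Inexact directions and arbitrary data}\label{ap:free}
We work on the event constructed in Appendix~\ref{ap:main}.

For Theorem~\ref{th:free}, let $\sigma(X)\geq\delta/2$ and $\norm{X}_F\leq3\sqrt{r}\,\delta^{-2}$.
Then $\norm{H}\leq L$ by \eqref{eq:lip}, and \eqref{eq:inner} gives
\[
D^{(s)}=-J^{\dagger}(\Id-E)R,\qquad E:=(\Id-H/L)^s,\qquad 0\preceq E\preceq\exp(-r\delta^{-6}/4)\,\Id.
\]
Since $E$ commutes with $H$, we have $\norm{D^{(s)}}_F\leq\norm{D}_F$.
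Also, $R+JD^{(s)}=ER$, so \eqref{eq:inexact} holds.
If in addition $\norm{R}\leq2\rho_0$, then $\norm{D^{(s)}-D}_F\leq4\rho_0\norm{E}/\delta\leq\theta$.
Thus Lemma~\ref{le:shadow} applies to the first $k_0$ steps, and Lemma~\ref{le:local} applies to the rest.
The residual norm is at most $\eta$ after $k_0+\lceil\log_2(1/\eta)\rceil$ steps, each of which uses $O(s)$ evaluations.

For Theorem~\ref{th:all}, take that event for the data $b=0$, and use the corresponding run as the exact run in Lemma~\ref{le:shadow}.
By Remark~\ref{re:scale}, it suffices to treat $t=1$ and all $b$ with $\norm{b}\leq\theta^2$.
At a point with $\sigma\geq\delta/2$, the directions for the data $b$ and $0$ differ by $J^{\dagger}b$, whose norm is at most $2\theta^2/\delta\leq\theta$.
By Lemma~\ref{le:shadow}, the run with data $b$ satisfies $\sigma(\tilde{X}_{k_0})\geq3\delta/4$ and
\[
\norm{F(\tilde{X}_{k_0})-b}\leq3\delta^3/2+\theta^2\leq2\delta^3.
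\]
Lemma~\ref{le:local} completes the proof.
\Eproof

\subsection{The proof of Theorem~\ref{th:sym}: The symmetric case}\label{ap:sym}
The identities \eqref{eq:quad} remain valid.
Delete the conditions involving $V$ from \eqref{eq:start} and from $\Dc$, and delete the last paragraph of Appendix~\ref{ap:path}.
The form of $M$ is used in only four other places.
\begin{itemize}
\item[(i)] In Lemma~\ref{le:upper}, we now have $J(X)Y=\Ac(YU^{\top}+UY^{\top})$ and $\tr H(X)\leq2\norm{S_1U}_F^2+2\norm{S_2U}_F^2$.
The same bounds follow.
\item[(ii)] In Step 1 of Appendix~\ref{ap:bad}, we have $J(X)^{*}\lambda=(\Ac^{*}(\lambda)+\Ac^{*}(\lambda)^{\top})U$.
Replace the matrices $f_ig_j^{\top}$ by $(f_if_j^{\top}+f_jf_i^{\top})/\sqrt2$ for $i\leq r<j$.
These are orthonormal and orthogonal to $UU^{\top}$.
Let $w_{ij}$ be $\norm{\lambda}$ times the $i$-th singular value of $U$.
Then $\lambda\in\Oc$ again implies $\sum w_{ij}^2z_{ij}^2\leq p$.
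Hence \eqref{eq:smallball} holds with $\Psi_X(t):=\det(\Id+t^2U^{\top}U)^{-(n-r)/2}$.
This function satisfies \eqref{eq:Psi}, as well as the bound on $\Psi_{X_0}$ in Appendix~\ref{ap:init}.
\item[(iii)] In Step 3, the inequality $\norm{UU^{\top}}_F^2\geq\norm{U}_F^4/r$ replaces \eqref{eq:Mlower}.
\item[(iv)] In Step 4, $T(S)$ is the whole matrix $\sum_jS_{jj}$, so \eqref{eq:T} still holds.
\end{itemize}
All other arguments are unchanged.
Finally, the positive semidefinite matrices of rank at most $r$ form a semialgebraic set of dimension $nr-r(r-1)/2$.
Its image under $\Ac$ is a null set when $l$ exceeds this number.
\Eproof

\end{document}
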